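# Ridge Boosting Has a Sharp Worst-Case Threshold at $n^{-1/6}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge boosting corrects an initial predictor by running kernel ridge regression on its residuals. If the initial predictor is accurate enough, the corrected predictor is efficient for every target whose Riesz representer lies in the kernel's Hilbert space. We determine how accurate is enough. For a bounded kernel, bounded noise variance and an initial predictor fit on separate data, an $L_2$ error of $o(n^{-1/6})$ suffices. The exponent is sharp. For each $a<1/6$ we construct a fixed kernel, source distribution and covariate shift for which an initial error of $n^{-a}$ rules out root-$n$ consistency. This holds even if an oracle chooses the penalties, the number of boosting steps and the step sizes in $[0,1]$. When the kernel's eigenvalues decay like $j^{-b}$ with $b>1$, the worst-case threshold is $n^{-1/(4b+2)}$. We also study cross-validation over a suitable grid of vanishing penalties. For every kernel with this decay, one step at the cross-validated penalty can miss the root-$n$ rate. Two steps at that penalty are efficient whenever the initial error is below the threshold.

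## 1 Introduction

Bruns-Smith, Xie and Feller (2025) show that one step of kernel ridge boosting can serve many estimands at once. The boosted predictor has small bias over a ball of targets in a Reproducing Kernel Hilbert Space (RKHS), and its plug-in estimates are semiparametrically efficient. Using this result requires knowing how good the initial predictor must be and how to choose the penalty.

Let $\epsilon_n$ be the $L_2$ error of the initial predictor. Their formal theorem assumes $\epsilon_n=o(n^{-1/2})$. For a general bounded kernel, the usual product-rate argument relaxes this to roughly $o(n^{-1/4})$. One might hope that $\epsilon_n\to0$ is enough, given enough boosting steps or a small enough penalty.

We show that the worst-case answer is $n^{-1/6}$. A large penalty leaves weak features uncorrected. A small penalty fits so many features that the influence of each observation on its own fitted value becomes a systematic bias. We build an example in which these two biases have the same sign and every amount of regularization incurs at least one of them. A single ridge step with penalty $n^{-2/3}$ matches the resulting lower bound.

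| Condition on $\epsilon_n$ | Any bounded kernel | Eigenvalues $O(j^{-b})$, $b>1$ |
|---|---|---|
| Sufficient by product rates, up to logarithms | $o(n^{-1/4})$ | $o(n^{-1/(2b+2)})$ |
| Sufficient by Theorem 2 | $o(n^{-1/6})$ | $o(n^{-1/(4b+2)})$ |
| Worst case by Theorem 1 | exponent cannot be lowered | the condition above is necessary |

We then turn to tuning, which Bruns-Smith, Xie and Feller leave open. Cross-validated ridge boosting can fail far below the threshold. Repeating the ridge step once, at the same penalty, repairs it.

**Paper organization.** Section 2 defines the targets and the boosting procedures. Section 3 gives the lower bound and the matching upper bound. Section 4 treats cross-validation, and Section 5 discusses limitations. The proofs are in the Appendix.

### 1.1 Related literature

**Multiaccuracy and efficiency:** Kim et al. (2022) use a single multiaccurate predictor to handle many covariate shifts. Bruns-Smith, Xie and Feller (2025) add efficiency by identifying ridge boosting with a debiased estimator. Their proof invokes a parametric rate for the implied Riesz representer, under which a merely consistent initial predictor would be enough. Theorem 1 shows that it is not enough in general. The first row of our table combines the product-rate theorem of Chernozhukov, Newey and Singh (2023) with the kernel Riesz rates of Singh (2024). Hirshberg, Maleki and Zubizarreta (2019) and Hirshberg and Wager (2021) restrict the complexity of the regression function or its error, whereas we restrict only the size of the error. Gu et al. (2026) and Gu (2026) improve on product rates for one known target by changing the estimator.

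**Own-observation bias:** A bias of order (number of regressors)$/n$ is well known for least-squares plug-ins (Newey and Robins, 2018; Cattaneo, Jansson and Ma, 2019; Lei and Ding, 2021). Our upper bound is a kernel version of that calculation. McGrath and Mukherjee (2022) prove lower bounds for particular tuned estimators in Hölder models. What is new here is a lower bound that holds simultaneously for all monotone spectral regularizers, including data-dependent ones, and the sharp threshold that follows.

**Twicing and tuning:** Refitting residuals is a classical way to reduce bias (Bühlmann and Yu, 2003; Newey, Hsieh and Robins, 2004), and the saturation of a single ridge fit is also classical (Bauer, Pereverzev and Rosasco, 2007). Bickel and Ritov (2003) study when an estimator can be plugged into many functionals. Qiu, Luedtke and Carone (2021) justify cross-validated sieves under conditions that link the target to the regression function. Bruns-Smith et al. (2025) recommend using the outcome model's penalty for the weighting model too, based on rate calculations and simulations. Theorem 3 proves a version of this rule for the penalty that cross-validation actually selects, with no smoothness assumption on the regression function.

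## 2 Problem setup

### 2.1 Notation

We observe $n$ independent draws $(X_i,Y_i)$ from $P$. Write $Pf$ and $P_nf$ for population and sample means, and $\|\cdot\|_2$ for the $L_2(P)$ norm. Let $\gamma_0(x)=\mathbb E[Y\mid X=x]$ and $\xi=Y-\gamma_0(X)$. The initial predictor $\gamma_{\rm init}$ has error $g=\gamma_0-\gamma_{\rm init}$ and residual $R=Y-\gamma_{\rm init}(X)=g(X)+\xi$.

Let $\mathcal H$ be a separable RKHS with norm $\|\cdot\|$ and measurable feature map $\phi$. Put
$$\Sigma=P[\phi\otimes\phi],\qquad \hat\Sigma=P_n[\phi\otimes\phi],\qquad d(\lambda)=\operatorname{tr}\,\Sigma(\Sigma+\lambda)^{-1},$$
and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$. We call the law of $X$ the *design*.

**Assumption 1.** We have $\|\phi(x)\|\le1$ and $\mathbb E[\xi^2\mid X]\le\sigma^2$. The initial predictor may depend on $n$ but is nonrandom, and $\|g\|_2\le\epsilon_n\le1$.

A predictor trained on separate data is covered by conditioning on those data.

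**Assumption 2.** For some $b\ge1$ and $C_0$, we have $d(\lambda)\le C_0\lambda^{-1/b}$ for $\lambda\in(0,1]$.

Under Assumption 1 this always holds with $b=C_0=1$. It holds with $b>1$ if $\mu_j=O(j^{-b})$. For a fixed kernel and design, dominated convergence gives $\lambda d(\lambda)\to0$ as $\lambda\to0$. Throughout,
$$r_n=n^{-b/(2b+1)},\qquad \lambda_n=r_n^2 .$$

### 2.2 Robustness and efficiency

The target with Riesz representer $\alpha\in\mathcal H$ is $\theta_\alpha(\gamma_0)$, where $\theta_\alpha(f)=P[\alpha f]$. For a correction $h$, define
$$\mathrm{Rem}_\alpha(h)=\theta_\alpha(\gamma_{\rm init}+h)-\theta_\alpha(\gamma_0)-P_n[\alpha\xi],$$
$$\mathrm{Rem}(h)=\sup_{\|\alpha\|\le1}|\mathrm{Rem}_\alpha(h)|=\big\|P[\phi(h-g)]-P_n[\phi\xi]\big\|.$$
We call $h$ *uniformly efficient* if $\mathrm{Rem}(h)=o_P(n^{-1/2})$. The multiaccuracy error $\|P[\phi(h-g)]\|$ differs from $\mathrm{Rem}(h)$ by $O_P(\sigma n^{-1/2})$, so bounds on the remainder also govern robustness.

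**Example (covariate shift).** Let $\alpha=dQ/dP$, and let $Q_m$ average over an independent target sample of size $m\asymp n$. The error of the plug-in $Q_m(\gamma_{\rm init}+h)$ is
$$(Q_m-Q)\gamma_0+P_n[\alpha\xi]+\mathrm{Rem}_\alpha(h)+(Q_m-Q)(h-g).$$
The first two terms form the efficient expansion in the nonparametric model. Since $\alpha$ is bounded, the last term is $o_P(n^{-1/2})$ when $\|h-g\|_2=o_P(1)$. Our lower bounds concern $\theta_\alpha$ itself, so they grant the analyst unlimited target data.

### 2.3 Ridge boosting and spectral boosters

One ridge step minimizes $P_n(R-h)^2+\lambda\|h\|^2$. A second step applies the same regression to the new residuals. The resulting corrections are
$$\hat h_\lambda=(\hat\Sigma+\lambda)^{-1}P_n[\phi R],\qquad \hat h^{(2)}_\lambda=\hat h_\lambda+\lambda(\hat\Sigma+\lambda)^{-1}\hat h_\lambda .$$

**Definition (spectral booster).** For a nondecreasing *filter* $w:[0,\infty)\to[0,1]$, let
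$$\hat f_w=w(\hat\Sigma)\,\hat\Sigma^{+}P_n[\phi R],$$
where $+$ denotes the pseudoinverse.

Ridge boosting with any number of steps, penalties $\lambda_{(s)}$ and step sizes $\nu_s\in[0,1]$ is a spectral booster, with
$$w(t)=1-\prod_s\Big(1-\frac{\nu_s\,t}{t+\lambda_{(s)}}\Big).$$
So are gradient descent with step sizes at most one, principal component regression and minimum-norm least squares.

## 3 Ridge boosting has a sharp threshold

### 3.1 No amount of tuning beats $\epsilon_nr_n$

The infimum in the next theorem is taken after the sample is drawn. It therefore covers every tuning rule, including one that knows $\gamma_0$ and the target.

**Theorem 1 (Lower bound).** *Fix $b\ge1$, $\sigma\ge0$ and a sequence $\epsilon_n\in(0,1]$. There are*

- *a kernel and a design satisfying Assumptions 1 and 2, with $\xi\sim N(0,\sigma^2)$ independent of $X$,*
- *initial predictors with $\|g\|_2=\epsilon_n$, and*
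- *density ratios $\alpha_n$ with $0\le\alpha_n\le2$ and $\|\alpha_n\|\le3$,*

*such that, for a constant $c=c(b)>0$,*
$$\inf_w\big|\theta_{\alpha_n}(\gamma_{\rm init}+\hat f_w)-\theta_{\alpha_n}(\gamma_0)\big|\ \ge\ c\,\epsilon_nr_n-O_P\big((\sigma+\epsilon_n)n^{-1/2}\big).\tag{1}$$

*(a) If $b>1$, the kernel and $P$ do not depend on $n$, and $\mu_j\asymp j^{-b}$. There is also a single such density ratio, not depending on $n$, for which (1) holds with $c/\log n$ in place of $c$.*

*(b) If $b=1$, the kernel and design depend on $n$. The feature dimension is $O(n^{2/3})$, and $|g|\le\sqrt2\,\epsilon_n$ everywhere.*

The example for $b=1$ is ordinary ridge regression. Its main block contains an intercept and $D$ dummy variables with random signs. The error $g$ is orthogonal to all of these features, but it is correlated with leverage. Fitting the dummies therefore biases the intercept by about $\epsilon_nD/n$.

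A second block has one weak feature, whose variance is slightly below that of the dummies. A monotone filter that declines to fit the dummies also declines to fit this feature, which costs about $\epsilon_n/\sqrt D$. At $D=n^{2/3}$ both costs are of order $\epsilon_nn^{-1/3}$.

### 3.2 One ridge step attains the bound

**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2,*
$$\mathrm{Rem}(\hat h_{\lambda_n})=O_P\Big(\epsilon_nr_n+\sigma\sqrt{\lambda_nd(\lambda_n)/n}+\sigma r_n^2\Big),\qquad \|\hat h_{\lambda_n}-g\|_2=O_P(\epsilon_n+\sigma n^{-1/6}).$$
*The constants depend only on $b$ and $C_0$, so the kernel and design may vary with $n$.*

For a fixed kernel and design, both terms involving $\sigma$ in the first bound are $o(n^{-1/2})$. Since $\sqrt n\,r_n=n^{1/(4b+2)}$, the two theorems locate the threshold.

**Corollary.**

1. *Fix a kernel and design, and let Assumptions 1 and 2 hold. If $\epsilon_n=o(n^{-1/(4b+2)})$, then $\hat h_{\lambda_n}$ is uniformly efficient. In particular, $\epsilon_n=o(n^{-1/6})$ suffices for every bounded kernel.*
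2. *For each $b>1$, there are a fixed kernel and design with $\mu_j\asymp j^{-b}$ for which this condition is necessary. If it fails, no spectral booster is uniformly efficient for all noise laws and initial predictors allowed by Assumption 1.*
3. *For each $a\in[0,1/6)$, there are a fixed kernel, a fixed $P$ with standard Gaussian noise, a fixed density ratio $\alpha\in\mathcal H$ and initial predictors with error $n^{-a}$ such that*
$$\sqrt n\,\inf_w\big|\theta_\alpha(\gamma_{\rm init}+\hat f_w)-\theta_\alpha(\gamma_0)\big|\to\infty\quad\text{in probability.}$$

Part 1 is Theorem 2. Part 2 is (1) with $\sigma=0$, because $n^{-1/2}=o(r_n)$. Part 3 is Theorem 1(a) with $b>1$ chosen so that $a<1/(4b+2)$. In the setting of part 3, the coverage of any interval of length $O_P(n^{-1/2})$ centered at the plug-in tends to zero.

### 3.3 The obstruction comes from the method

Theorem 1 does not say that root-$n$ multiaccuracy is impossible. Let $\tilde h_0=0$, and make one pass through the data with
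$$\tilde h_t=\tilde h_{t-1}+\tfrac12\{R_t-\tilde h_{t-1}(X_t)\}\phi(X_t),\qquad \bar h=\frac1n\sum_{t=1}^n\tilde h_{t-1}.$$

**Proposition 1.** *Under Assumption 1, $\mathrm{Rem}(\bar h)=O_P((\epsilon_n+\sigma)n^{-1/2})$.*

This follows from standard arguments (Polyak and Juditsky, 1992; Cesa-Bianchi, Long and Warmuth, 1996), and we include it only for contrast. Each residual here is computed before its observation is used, so no own-observation bias arises.

## 4 Cross-validation needs a second step

Choose $\bar\lambda_n\to0$, however slowly, with $\lambda_n\le\bar\lambda_n\le1$. Consider the grid
$$\Lambda=\{2^i\lambda_n:\ i\ge0,\ 2^i\lambda_n\le\bar\lambda_n\}.$$
Its lower end is $n^{-2/3}$ if one uses the always valid choice $b=1$. Let $\hat\lambda\in\Lambda$ minimize the cross-validated squared error of the *one-step* fit, using a fixed number of balanced folds. Then refit on the whole sample.

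**Theorem 3 (Cross-validation).**

*(a) Under Assumptions 1 and 2,*
$$\mathrm{Rem}(\hat h^{(2)}_{\hat\lambda})=O_P\Big(\epsilon_nr_n+\sigma\sqrt{\bar\lambda_nd(\bar\lambda_n)/n}+\sigma r_n^2\Big),\qquad \|\hat h^{(2)}_{\hat\lambda}-g\|_2=O_P(\epsilon_n+\sigma n^{-1/6}).$$
*Hence, for a fixed kernel and design, two steps are uniformly efficient whenever $\epsilon_n=o(n^{-1/(4b+2)})$.*

*(b) Fix any kernel and design with $\|\phi\|\le1$ and $\mu_j\asymp j^{-b}$, $b>1$, and build $\Lambda$ with this $b$. Let $\xi\sim N(0,\sigma^2)$ be independent of $X$, with $\sigma>0$. Let $\psi$ be a top eigenfunction with $\|\psi\|_2=1$, and let $g=\epsilon_n\psi$. Suppose that $\epsilon_n\to0$, $n\epsilon_n^2\to\infty$ and $\bar\lambda_n\ge(n\epsilon_n^2)^{-b/(2b+1)}$. Then*
$$\sqrt n\,\big|\theta_\psi(\gamma_{\rm init}+\hat h_{\hat\lambda})-\theta_\psi(\gamma_0)\big|\to\infty\quad\text{in probability,}$$
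*at least at the rate $(n\epsilon_n^2)^{1/(4b+2)}$.*

Part (b) needs no special construction. For a periodic Sobolev kernel with a uniform design, $\psi$ is constant, and the failing target is the source mean of $Y$. With $\bar\lambda_n=1/\log n$ and an initial error of $n^{-1/4}$, one step is not root-$n$ consistent there, while two steps are efficient.

The reason for part (a) is that cross-validation preferred $\hat\lambda$ to $\hat\lambda/2$. This comparison shows that the signal a further fit could recover is at most of the order of the estimation noise. The in-sample multiaccuracy error after a second step is controlled by the same quantity, multiplied by $\sqrt{\hat\lambda}$.

## 5 Conclusion

In the worst case over bounded kernels, ridge boosting tolerates an initial error of $o(n^{-1/6})$, and no monotone spectral regularization lowers this exponent. Below the threshold, one can either take one step at the penalty $n^{-2/3}$ or take two steps at a cross-validated penalty from the grid above.

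These results have limits. Theorem 1 is a worst-case statement, and particular kernels and designs may tolerate more. For $b>1$, its initial error sits on a small set and has height of order $\epsilon_nn^{(b-1)/(2b+1)}$. A uniform bound on $g$ could therefore change the threshold for large $b$. The theorem does not cover non-monotone filters or boosting with other losses. Finally, the upper bounds use a valid value of $b$ and do not adapt to the best one.

## Appendix A Proofs of Theoretical Results

We write $\epsilon=\epsilon_n$. The constants $c$ and $C$ may change from line to line.

### A.1 Proof of Theorem 1

**Step 1: Construction.** A *block* with parameters $(D,p)$ consists of $2D+2$ points and has its own orthonormal vectors $e_0,\dots,e_D,e_*$. Its masses and features are as follows.

| Point | Mass | Feature $\phi$ |
|---|---|---|
| $0$ | $p/2$ | $e_0/\sqrt2$ |
| $\pm j$, for $1\le j\le D$ | $p/(4D)$ each | $(e_0\pm e_j)/\sqrt2$ |
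| $*$ | $p$ | $e_*/(4\sqrt D)$ |

Let $A$ be the block without the point $*$. The covariate space consists of blocks with mutually orthogonal features, together with a base point of mass $1/2$ that has its own unit feature. The features span the coefficient space, which we identify with $\mathcal H$.

For $b=1$, use one block with $D=\lceil n^{2/3}\rceil$ and $p=1/4$.

For $b>1$, use blocks $\ell\ge1$ with $D_\ell=2^\ell$ and $p_\ell=c_bD_\ell^{1-b}$, where $c_b$ is chosen so that $\sum_\ell2p_\ell=1/2$. Block $\ell$ contributes $D_\ell+1$ eigenvalues of order $D_\ell^{-b}$ and one eigenvalue $p_\ell/2$. The number of eigenvalues above a small $t$ is therefore of order $t^{-1/b}$, so $\mu_j\asymp j^{-b}$.

At sample size $n$, call *active* a block with $D\asymp n^{2/(2b+1)}$, and let $(D,p)$ be its parameters. In both cases $p\asymp D^{1-b}$ and $m:=np\asymp D^{3/2}$.

Set $\gamma_0=0$ and $\kappa=\epsilon/\sqrt{2p}$. On the active block, let $g=-\kappa$ at the point $0$ and $g=\kappa$ at all other points. Let $g=0$ elsewhere. Then $\|g\|_2=\epsilon$, $P[1_Ag]=0$ and
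$$\kappa D/n\ \asymp\ \kappa p/\sqrt D\ \asymp\ \epsilon r_n.\tag{2}$$

Given weights $a_\ell\ge0$ with $\sum_\ell a_\ell^2\le1$, let $\alpha$ have component $a_\ell(\sqrt2e_0+e_*)$ in block $\ell$. As a function on that block, it equals $a_\ell$ on $A$ and $a_\ell/(4\sqrt{D_\ell})$ at $*$. Choose its value at the base point so that $P\alpha=1$. That value lies in $[1,2]$, so $0\le\alpha\le2$ and $\|\alpha\|^2\le7$.

By linearity, $\hat f_w=\hat f_w^{\,g}+\hat f_w^{\,\xi}$, where the two terms use responses $g$ and $\xi$. Since $\hat\Sigma$ is block diagonal, $\hat f_w^{\,g}$ vanishes off the active block. Put $w_*=w(p/(8D))$.

**Step 2: The empirical spectrum.** In the active block, let $M$, $M_*$, $N_0$ and $N_j$ count the observations in $A$, at $*$, at $0$ and in $\{+j,-j\}$. Let $S_j$ be the count at $+j$ minus the count at $-j$. On the span of $e_0,\dots,e_D$,
$$\hat\Sigma=\frac G{2n},\qquad G=\begin{pmatrix}M&S^\top\\ S&\operatorname{diag}(N_1,\dots,N_D)\end{pmatrix},\qquad P_n[\phi g]=\frac{\kappa}{\sqrt2\,n}(G-2N_0I)e_0 .\tag{3}$$

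We have $m/D\asymp\sqrt D$. Chernoff's inequality and a union bound give, in probability and uniformly in $j$,
$$M\sim m,\qquad M_*\sim m,\qquad N_0\sim m/2,\qquad N_j\sim m/(2D).$$
Given the counts, $\|S\|^2$ has mean $\sum_{j\ge1}N_j$ and variance at most $2\sum_{j\ge1}N_j^2$. Hence $\|S\|^2\sim m/2$. Also $M-2N_0=O_P(\sqrt m)$.

Let $t_0\ge t_1\ge\dots\ge t_D$ be the eigenvalues of $G$. Interlacing gives $t_1\le\max_{j\ge1}N_j$. For $t<\min_{j\ge1}N_j-1$, the Schur complement
$$\operatorname{diag}(N_j)-tI-SS^\top/(M-t)$$
is positive definite, because $\|S\|^2/(M-t)\le1$ with probability tending to one. So $t_D\ge\min_{j\ge1}N_j-1$. It follows that $t_k\sim m/(2D)$ uniformly over $k\ge1$.

Let $\pi_k$ be the squared $e_0$-coordinate of the $k$th unit eigenvector, and put $\beta=\sum_{k\ge1}\pi_k=1-\pi_0$. From (3),
$$\sum_k\pi_k(t_k-M)=0,\qquad \sum_k\pi_k(t_k-M)^2=\|S\|^2 .$$
For $k\ge1$ we have $M-t_k\sim m$. The second identity therefore gives $\beta=O_P(1/m)$. The first then gives $t_0-M=O_P(1)$. Substituting this back into the second yields $\beta\sim1/(2m)$.

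**Step 3: Bias from fitting the dummies.** By sign symmetry, $P[1_A\phi]=pe_0/\sqrt2$. With (3) and $P[1_Ag]=0$, this gives
$$P[1_A(\hat f^{\,g}_w-g)]=p\kappa\sum_{k=0}^D\pi_k\,w\Big(\frac{t_k}{2n}\Big)\Big(1-\frac{2N_0}{t_k}\Big).$$
The summand with $k=0$ is $O_P(m^{-1/2})$, uniformly in $w$.

For $k\ge1$ we have $1-2N_0/t_k\sim-2D$ and $t_k/(2n)\sim p/(4D)$. By monotonicity, $w(t_k/2n)\ge w_*$ with probability tending to one. Using $\beta\sim1/(2m)$, we obtain, simultaneously for all $w$,
$$P[1_A(\hat f^{\,g}_w-g)]\le-(1-o_P(1))\,w_*\frac{\kappa D}{n}+O_P(\epsilon n^{-1/2}).\tag{4}$$

**Step 4: Bias from not fitting the weak feature.** The empirical eigenvalue of $e_*$ is $M_*/(16nD)$, which is at most $p/(8D)$ with probability tending to one. On that event, $\hat f_w^{\,g}(*)=\kappa\,w(M_*/(16nD))\le\kappa w_*$. Hence
$$P[e_*(\hat f^{\,g}_w-g)]\le-(1-w_*)\frac{\kappa p}{4\sqrt D}.\tag{5}$$
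Let $\ell(n)$ index the active block. Whatever the value of $w_*\in[0,1]$, (2), (4) and (5) give
$$\sup_wP[\alpha(\hat f^{\,g}_w-g)]\le-c\,a_{\ell(n)}\,\epsilon r_n+O_P(\epsilon n^{-1/2}).\tag{6}$$

**Step 5: The noise cannot cancel the bias.** Let $(\hat\mu_k,v_k)$ be the eigenpairs of $\hat\Sigma$ with $\hat\mu_k>0$, in decreasing order. Then
$$P[\alpha\hat f^{\,\xi}_w]=\sum_kw(\hat\mu_k)Z_k,\qquad Z_k=\hat\mu_k^{-1}\langle\Sigma\alpha,v_k\rangle\langle v_k,P_n[\phi\xi]\rangle .$$
Given the covariates, the $Z_k$ are independent centered Gaussians. Their total variance is $\sigma^2\mathcal V/n$, where $\mathcal V=\langle\Sigma\alpha,\hat\Sigma^+\Sigma\alpha\rangle$.

Because $w$ is monotone with values in $[0,1]$, summation by parts gives
$$\sup_w|P[\alpha\hat f^{\,\xi}_w]|\le\max_K\Big|\sum_{k\le K}Z_k\Big|.$$
By Kolmogorov's maximal inequality, this is $O_P(\sigma n^{-1/2})$ provided that $\mathbb E\mathcal V\le C$.

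To bound $\mathbb E\mathcal V$, we first show that $e_0^\top G^+e_0\le2/(1+N_0)$ in every block, active or not. Note that $G\succeq se_0e_0^\top$ with $s>0$ implies $e_0^\top G^+e_0\le1/s$. There are three cases.

- If $N_0\ge1$, then $G\succeq N_0e_0e_0^\top$.
- If $N_0=0$ and both $+j$ and $-j$ are observed for some $j$, then $G\succeq2e_0e_0^\top$.
- Otherwise, the distinct observed vectors $e_0\pm e_j$ have Gram matrix $I+\mathbf 1\mathbf 1^\top$. Every nonzero eigenvalue of $G$ is then at least one.

For $N\sim\mathrm{Bin}(n,q)$ we have $\mathbb E[1/(1+N)]\le1/(nq)$. The set $A$ of block $\ell$ contributes $a_\ell^2np_\ell^2\,e_0^\top G^+e_0$ to $\mathcal V$, which has mean at most $4p_\ell$. The base point and the points $*$ each have their own feature. Such a point $x$, with mass $q$ and count $N$, contributes $nq^2\alpha(x)^2\,1\{N\ge1\}/N$, which has mean at most $2q\alpha(x)^2$. Summing gives $\mathbb E\mathcal V\le C$.

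**Step 6: Choice of target.** Taking $a_{\ell(n)}=1$ and all other weights zero in (6) proves (1). For $b>1$, the weights $a_\ell=1/(2\ell)$ define a fixed target with $a_{\ell(n)}\asymp1/\log n$. For $b=1$ we have $\kappa=\sqrt2\,\epsilon$, and the dimension is $D+3$. $\square$

### A.2 Common bounds for Theorems 2 and 3

For Theorem 2, take $\Lambda=\{\lambda_n\}$ and $\bar\lambda_n=\lambda_n$. In either case $|\Lambda|=O(\log n)$. Define
$$\|f\|_\lambda^2=\langle f,(\Sigma+\lambda)f\rangle,\qquad \|f\|_{-\lambda}^2=\langle f,(\Sigma+\lambda)^{-1}f\rangle,\qquad h_\lambda=(\Sigma+\lambda)^{-1}P[\phi g].$$
Then $\lambda\|f\|_{-\lambda}\le\sqrt\lambda\|f\|\le\|f\|_\lambda$. By Cauchy–Schwarz, $\|h_\lambda\|_\lambda\le\epsilon$. Since $h_\lambda$ minimizes $\|g-h\|_2^2+\lambda\|h\|^2$, we also have $\|g-h_\lambda\|_2\le\epsilon$.

Let $I$ range over the full sample, the training sets and the validation folds. There are boundedly many of these, and each has size of order $n$. We drop the subscript $I$ for the full sample. Let $\Sigma_I=P_I[\phi\otimes\phi]$, and put
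$$\Delta_I=\Sigma_I-\Sigma,\qquad u_I=P_I[\phi\xi],\qquad s_{I,\lambda}=(P_I-P)[\phi(g-h_\lambda)],\qquad \eta_\lambda=\max_I\|u_I+s_{I,\lambda}\|_{-\lambda}.$$

We use one published inequality (Rudelson and Vershynin, 2007, Theorem 3.1). If $V_1,\dots,V_n$ are i.i.d. vectors with $\|V\|\le L$ and $\|\mathbb E V\otimes V\|_{\rm op}\le1$, then
$$\mathbb E\Big\|\frac1n\sum_iV_i\otimes V_i-\mathbb EV\otimes V\Big\|_{\rm op}\le CL\sqrt{\frac{\log n}{n}}$$
whenever the right side is below one. The bound is dimension-free, so it extends to separable Hilbert spaces by projection.

Apply it to $V=(\Sigma+\lambda_n)^{-1/2}\phi(X)$. For all $I$ and all $\lambda\ge\lambda_n$,
$$-\rho(\Sigma+\lambda)\preceq\Delta_I\preceq\rho(\Sigma+\lambda),\qquad \rho=O_P\Big(\sqrt{\log n/(n\lambda_n)}\Big).\tag{7}$$
Since $n\lambda_n=n^{1/(2b+1)}$, we have $\rho\log n=o_P(1)$. From now on we work on the event $\rho\le1/2$, which depends only on the covariates. On it,
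$$\|(\Sigma_I+\lambda)^{-1}v\|_\lambda\le2\|v\|_{-\lambda}.$$
The normal equations give $\hat h_{I,\lambda}-h_\lambda=(\Sigma_I+\lambda)^{-1}(u_I+s_{I,\lambda})$, so
$$\|\hat h_{I,\lambda}-h_\lambda\|_\lambda\le2\eta_\lambda.\tag{8}$$

We have $\mathbb E\|u_I\|^2_{-\lambda}\le\sigma^2d(\lambda)/|I|$ and $\mathbb E\|s_{I,\lambda}\|^2\le\epsilon^2/|I|$. The quantity $\lambda\|v\|_{-\lambda}^2$ is nondecreasing in $\lambda$ and at most $\|v\|^2$. Bound the $u$ terms by their value at $\bar\lambda_n$, and sum the $s$ terms over the grid. Since $n^{-1/2}\log n=o(r_n)$, this gives
$$\max_{\lambda\in\Lambda}\sqrt\lambda\,\eta_\lambda=O_P\Big(\sigma\sqrt{\bar\lambda_nd(\bar\lambda_n)/n}+\epsilon r_n\Big).\tag{9}$$
Using instead that $\|v\|_{-\lambda}$ is nonincreasing in $\lambda$,
$$\max_{\lambda\in\Lambda}\eta_\lambda=O_P\Big(\sigma\sqrt{d(\lambda_n)/n}+\epsilon\log n/\sqrt{n\lambda_n}\Big)=O_P(\sigma n^{-1/6}+\epsilon).$$
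Both $\hat h_\lambda$ and $\hat h_\lambda^{(2)}$ have $\|\cdot\|_\lambda$-norm at most $C(\epsilon+\eta_\lambda)$. This proves the $L_2$ bounds in Theorems 2 and 3(a).

For every $f\in\mathcal H$,
$$P[\phi(f-g)]-u=-(P_n-P)[\phi(f-g)]-P_n[\phi(R-f)].\tag{10}$$
Write $\hat\Gamma=\lambda(\hat\Sigma+\lambda)^{-1}$. The in-sample term $P_n[\phi(R-f)]$ equals $\lambda\hat h_\lambda$ for $f=\hat h_\lambda$, and $\lambda\hat\Gamma\hat h_\lambda$ for $f=\hat h^{(2)}_\lambda$. The following lemma bounds the other term.

**Lemma 1.** *Uniformly over $\lambda\in\Lambda$ and $f\in\{\hat h_\lambda,\hat h^{(2)}_\lambda\}$,*
$$\|(P_n-P)[\phi(f-g)]\|=O_P(\epsilon r_n+\sigma r_n^2).$$

*Proof.* Let
$$B=\Delta(\hat\Sigma+\lambda)^{-1},\qquad s'_\lambda=\Delta\,\lambda(\Sigma+\lambda)^{-1}h_\lambda.$$
Since $\|\lambda(\Sigma+\lambda)^{-1}h_\lambda\|_2\le\epsilon$, we have $\mathbb E\|s'_\lambda\|^2\le\epsilon^2/n$. For one step,
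$$(P_n-P)[\phi(\hat h_\lambda-g)]=-s_\lambda+B(u+s_\lambda).$$
By the resolvent identity, the second step adds
$$\Delta\hat\Gamma\hat h_\lambda=s'_\lambda+B\big\{\hat\Gamma(u+s_\lambda)-s'_\lambda\big\}.$$

Let $K_\lambda=\|\Delta(\Sigma+\lambda)^{-1/2}\|_{\rm HS}$. Then $\mathbb EK_\lambda^2\le d(\lambda)/n$. By (7), $\|\Delta(\hat\Sigma+\lambda)^{-1/2}\|_{\rm HS}\le\sqrt2K_\lambda$, and so $\|B\|_{\rm op}\le\sqrt{2/\lambda}\,K_\lambda$. Also $\|\hat\Gamma\|_{\rm op}\le1$.

By Cauchy–Schwarz, the norms of the terms containing $s_\lambda$ or $s'_\lambda$, summed over the grid, have expectation at most
$$C\sum_{\lambda\in\Lambda}\Big(\frac\epsilon{\sqrt n}+\frac\epsilon n\sqrt{\frac{d(\lambda)}\lambda}\Big)\le C\epsilon\Big(\frac{\log n}{\sqrt n}+\frac{\lambda_n^{-(b+1)/(2b)}}n\Big)\le C\epsilon r_n .$$

Given the covariates, $u$ is centered with covariance at most $\sigma^2\hat\Sigma/n$. For $j\in\{0,1\}$, the conditional mean of $\|B\hat\Gamma^ju\|^2$ is therefore at most $2\sigma^2K_\lambda^2/n$. The norms of these terms, summed over the grid, have expectation at most
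$$C\sigma\sum_{\lambda\in\Lambda}\frac{\sqrt{d(\lambda)}}n\le C\sigma\,\frac{\lambda_n^{-1/(2b)}}n=C\sigma r_n^2 .$$
Markov's inequality completes the proof. $\square$

### A.3 Proof of Theorem 2

At $\lambda=\lambda_n$, (8) gives
$$\|\lambda\hat h_\lambda\|\le\sqrt\lambda\,\|\hat h_\lambda\|_\lambda\le r_n\epsilon+2\sqrt\lambda\,\eta_\lambda .$$
Combine this with (9), (10) and Lemma 1. $\square$

### A.4 Proof of Theorem 3(a)

By (7) and (8), the in-sample term satisfies
$$\|\lambda\hat\Gamma\hat h_\lambda\|\le\lambda^{3/2}\|(\hat\Sigma+\lambda)^{-1}\hat h_\lambda\|_\lambda\le2\lambda^{3/2}\|\hat h_\lambda\|_{-\lambda}\le2\sqrt\lambda\,\big(\|\lambda h_\lambda\|_{-\lambda}+2\eta_\lambda\big).\tag{11}$$
If $\hat\lambda=\lambda_n$, then $\sqrt{\hat\lambda}\,\|\hat\lambda h_{\hat\lambda}\|_{-\hat\lambda}\le r_n\epsilon$, and the claim follows as in A.3.

Otherwise, put $\lambda=\hat\lambda$, so that $\lambda/2\in\Lambda$. Write $L_V(f)=P_V(R-f)^2$. Since $\lambda$ minimizes the cross-validated error, some validation fold $V$, with training set $T$, has $L_V(\hat h_{T,\lambda})\le L_V(\hat h_{T,\lambda/2})$. Define
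$$\delta=h_{\lambda/2}-h_\lambda,\qquad x=\|\delta\|_{\lambda/2},\qquad \eta=\eta_\lambda+\eta_{\lambda/2}.$$
The resolvent identity gives $\lambda h_\lambda=2(\Sigma+\lambda/2)\delta$. Hence
$$\langle\lambda h_\lambda,\delta\rangle=2x^2,\qquad \|\lambda h_\lambda\|_{-\lambda}\le\|\lambda h_\lambda\|_{-\lambda/2}=2x.$$

For every $e\in\mathcal H$,
$$L_V(h_\lambda+e)=L_V(h_\lambda)-2\langle\lambda h_\lambda+u_V+s_{V,\lambda},\,e\rangle+\langle e,\Sigma_Ve\rangle .$$
By (8), $\hat h_{T,\lambda}=h_\lambda+e'$ and $\hat h_{T,\lambda/2}=h_\lambda+\delta+e''$, where $\|e'\|_{\lambda/2}$ and $\|e''\|_{\lambda/2}$ are at most $2\eta$. By (7), $\Sigma_V\preceq\frac32(\Sigma+\lambda/2)$. Subtracting the two expansions and applying Cauchy–Schwarz,
$$0\ge L_V(\hat h_{T,\lambda})-L_V(\hat h_{T,\lambda/2})\ge4x^2-\tfrac32x^2-C\eta x-C\eta^2 .$$
Thus $x\le C\eta$, and (11) is at most $C\sqrt\lambda\,\eta$. Now apply (9), (10) and Lemma 1. $\square$

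### A.5 Proof of Theorem 3(b)

Let $\lambda^*=(n\epsilon^2)^{-b/(2b+1)}$. Then $(\lambda^*\epsilon)^2=(\lambda^*)^{-1/b}/n$ and $\lambda_n\le\lambda^*\le\bar\lambda_n$. We first show that $\lambda^*/\hat\lambda=O_P(1)$.

Fix a fold $V$ with training set $T$. Since $g\in\mathcal H$, we can write $\hat h_{T,\lambda}-g=q_\lambda+v_\lambda$, where
$$q_\lambda=-\lambda(\Sigma_T+\lambda)^{-1}g,\qquad v_\lambda=(\Sigma_T+\lambda)^{-1}u_T .$$
These satisfy $\|q_\lambda\|_\lambda\le2\lambda\epsilon/\mu_1$ and $\|v_\lambda\|_\lambda\le2\|u_T\|_{-\lambda}$.

*The variance term.* Let $\hat\mu_j$ be the eigenvalues of $\Sigma_T$. Given the covariates,
$$\langle v_\lambda,\Sigma_Tv_\lambda\rangle=\frac{\sigma^2}{|T|}\sum_j\Big(\frac{\hat\mu_j}{\hat\mu_j+\lambda}\Big)^2Z_j^2,$$
where the $Z_j$ are independent standard normals that do not depend on $\lambda$. By (7) and the min–max principle, $\hat\mu_j\ge(\mu_j-\lambda)/2$. So the first $c\lambda^{-1/b}$ of the ratios are at least $1/3$. Since $\bar\lambda_n\to0$, the strong law of large numbers shows that, with probability tending to one,
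$$\langle v_\lambda,\Sigma_Tv_\lambda\rangle\ge c\lambda^{-1/b}/n\quad\text{for all }\lambda\in\Lambda.$$

Replacing $\Sigma_T$ by $\Sigma_V$ changes the left side by at most $2\rho\|v_\lambda\|^2_\lambda$. A union bound gives $\max_{\lambda\in\Lambda}\lambda^{1/b}\|v_\lambda\|_\lambda^2=O_P(\log n/n)$, and $\rho\log n=o_P(1)$, so this change is negligible. Therefore, with probability tending to one,
$$y_\lambda^2:=P_V(\hat h_{T,\lambda}-g)^2\ge c\lambda^{-1/b}/n-C\lambda^2\epsilon^2\quad\text{for all }\lambda\in\Lambda.$$

*The validation noise.* We have
$$L_V(\hat h_{T,\lambda})-P_V\xi^2=y_\lambda^2-2\sigma y_\lambda Z'_\lambda/\sqrt{|V|},$$
where each $Z'_\lambda$ is standard normal. This is at least $y_\lambda^2/2-2\sigma^2(Z'_\lambda)^2/|V|$. Since $\sum_{\lambda\in\Lambda}\lambda^{1/b}\to0$, we have $\max_{\lambda\in\Lambda}\lambda^{1/b}(Z'_\lambda)^2=o_P(1)$. Hence, with probability tending to one,
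$$L_V(\hat h_{T,\lambda})-P_V\xi^2\ge c\lambda^{-1/b}/n-C\lambda^2\epsilon^2\quad\text{for all }\lambda\in\Lambda .$$

At the grid point in $(\lambda^*/2,\lambda^*]$, the upper bounds on $q_\lambda$ and $v_\lambda$ show that the left side is $O_P((\lambda^*)^{-1/b}/n)$. Summing over the folds and comparing with $\hat\lambda$ gives $\hat\lambda^{-1/b}=O_P((\lambda^*)^{-1/b})$, as claimed.

*The plug-in error.* We have $\langle\psi,h_\lambda\rangle=\epsilon/(\mu_1+\lambda)$. Take the inner product of (10) with $\psi$, and apply (8), (9) and Lemma 1. This gives
$$\theta_\psi(\gamma_{\rm init}+\hat h_{\hat\lambda})-\theta_\psi(\gamma_0)=-\frac{\epsilon\hat\lambda}{\mu_1+\hat\lambda}+O_P(n^{-1/2}+\epsilon r_n).$$
Finally, $\epsilon\lambda^*=n^{-1/2}(n\epsilon^2)^{1/(4b+2)}$. This dominates $n^{-1/2}$ because $n\epsilon^2\to\infty$, and it dominates $\epsilon r_n$ because $\epsilon\to0$. $\square$

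### A.6 Proof of Proposition 1

Put $g_t=g-\tilde h_{t-1}$. Expand $\|\tilde h_t\|^2$ and use $2P[\tilde h_{t-1}g_t]\le\epsilon^2-\|g_t\|_2^2$ to obtain
$$\mathbb E\|\tilde h_t\|^2\le\mathbb E\|\tilde h_{t-1}\|^2+\tfrac12\epsilon^2+\tfrac14\sigma^2-\tfrac14\mathbb E\|g_t\|_2^2 .$$
Hence $\mathbb E\|\tilde h_n\|^2+\frac14\sum_t\mathbb E\|g_t\|_2^2\le n(\epsilon^2+\sigma^2)$. Summing the updates gives
$$P[\phi(\bar h-g)]-P_n[\phi\xi]=-\frac{2\tilde h_n}n+\frac1n\sum_{t=1}^n\big\{\phi(X_t)g_t(X_t)-P[\phi g_t]\big\}.$$
The sum is a martingale whose second moment is at most $\sum_t\mathbb E\|g_t\|_2^2$. Both terms are therefore $O_P((\epsilon+\sigma)n^{-1/2})$. $\square$
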